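\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\CF}{\mathcal F}
\newcommand{\CE}{\mathcal E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\CN}{\mathcal N}
\newcommand{\CA}{\mathcal A}
\newcommand{\CS}{\mathcal S}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ha}{H^{(\alpha)}}
\newcommand{\Hb}{H^{(\beta)}}
\newcommand{\eop}{\mbox{\ $\Box$}}

\begin{document}

\title{Minimax Goodness-of-Fit Testing at an Arbitrary Null Function:\\
the Exact Separation Radius over Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
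\maketitle

\begin{abstract}
A response function $f$ is observed with Gaussian noise, and the hypothesis $f=f_0$ is tested against $f\in\CF$, $\|f-f_0\|\ge r$, where $\CF$ is an ellipsoid. The classical sharp results place $f_0$ at the centre of $\CF$. We determine the minimax separation radius at every $f_0\in\CF$. In white noise of level $n^{-1/2}$, its square equals an explicit two-parameter minimum up to an error $K/n$, where $K$ depends only on the two error probabilities. The bound holds for every $n$, needs no regularity of the semi-axes, and has a remainder of the best possible order. We extend it to intersections of ellipsoids with different axes and centres, and we find the separation rate at every point of every compact orthosymmetric quadratically convex set. The exact constant is also established for multivariate regression with random design.

For a $d$-variate Sobolev ball of smoothness $\sigma$, the squared radius ranges from $n^{-4\sigma/(4\sigma+d)}$ in the interior to $n^{-(8\sigma+d)/(8\sigma+2d)}$ at smooth boundary points. At such points all projection tests, including those built from localized Kolmogorov widths, lose a power of $n$.
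\end{abstract}

\section{Introduction}

Suppose that the data follow the regression model
\begin{equation}\label{reg}
x_i=f(t_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the $t_i$ are uniform on $\Delta=[0,1]^d$, $1\le d\le\infty$, the $\xi_i$ are standard Gaussian, and all these variables are independent. We study (\ref{reg}) together with the white noise model
\begin{equation}\label{wn}
dX(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in\Delta .
\end{equation}
For a class $\CF\subset L_2(\Delta)$ and a known $f_0\in\CF$, the goodness-of-fit problem is
\begin{equation}\label{prob}
H_0:\ f=f_0\qquad\mbox{against}\qquad H_1:\ f\in\CF,\ \ \|f-f_0\|\ge r .
\end{equation}
The basic class is the ellipsoid
\[
\CE=\Big\{f=\sum_{l\in\CL}\ip f{\phi_l}\phi_l:\ \|f\|_c^2:=\sum_{l\in\CL}c_l^2\ip f{\phi_l}^2\le1\Big\}
\]
associated with an orthonormal system $\{\phi_l\}$. We want the smallest distance $r_n^*$ at which (\ref{prob}) can be decided with error probabilities $\alpha$ and $\beta$.

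For $f_0=0$ the theory is well developed. Sharp asymptotics in (\ref{wn}) were found, under regularity conditions on $\{c_l\}$, by Ermakov \cite{E} and Ingster \cite{I}; see \cite{ISu}. Non-asymptotic bounds that match up to constant factors are due to Baraud \cite{B} for ellipsoids and to Neykov \cite{N} for orthosymmetric quadratically convex sets. Recent work treats robust tests \cite{LN} and small error probabilities \cite{K}. Ingster and Sapatinas \cite{ISa} obtained the sharp asymptotics in the model (\ref{reg}), and Comminges and Dalalyan \cite{CD} extended them to null hypotheses defined by a quadratic functional.

Problem (\ref{prob}) is posed in \cite{ISa} for a general $f_0$ and then reduced to $f_0=0$. That reduction is valid if the constraint is $f-f_0\in\CF$. For the constraint $f\in\CF$ it is not, since subtracting $f_0$ moves the ellipsoid. Wei and Wainwright \cite{WW} showed that even the rate depends on the position of $f_0$. They gave an upper bound through localized Kolmogorov widths, attained by projection tests, and a lower bound of the same order in several cases. For Sobolev ellipsoids of smoothness $s$, they found the squared radius $n^{-8s/(8s+1)}$ at certain points near a vertex, in place of the usual $n^{-4s/(4s+1)}$. To our knowledge, neither the constant nor the rate has been determined at a general point.

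The purpose of this paper is to solve (\ref{prob}) for every $f_0\in\CE$. Write $\theta_l=\ip{f_0}{\phi_l}$ and $u=\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard Gaussian distribution function. Put
\begin{equation}\label{main}
T_n=\inf_{a,C>0}\bigg\{\frac{u^2}{a}+\frac a2\sum_l\Big(1-\frac{c_l^2}{C^2}\Big)_+^2
+\frac n{C^2}\Big(1-\sum_l\frac{c_l^2\theta_l^2}{1+ac_l^2/C^2}\Big)\bigg\}.
\end{equation}
We prove that in the model (\ref{wn})
\begin{equation}\label{main2}
\big|\,n(r_n^*)^2-T_n\big|\le K(\alpha,\beta)
\end{equation}
for all $n$, all compact ellipsoids and all $f_0\in\CE$. Since $T_n\to\infty$ for an infinite-dimensional ellipsoid, this gives both the rate and the exact constant. We know of no earlier result of this accuracy even for $f_0=0$. In the model (\ref{reg}) we prove $n(r_n^*)^2\sim T_n$. One consequence is that the upper bound of \cite{WW} is not of the right order in general: at a vertex of a Sobolev ellipsoid the squared radius is of order $n^{-(8s+1)/(8s+2)}$.

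The argument also covers intersections of ellipsoids, and it uses several known ideas. The reduction to an extremal problem follows \cite{E,I}. Tests that are quadratic polynomials of the data and are found by convex programming are studied in \cite{JN}. Randomized rounding of a semidefinite relaxation over an intersection of ellipsoids appears in \cite{NRT}. The step that yields (\ref{main2}) concerns the prior. We take a Gaussian prior that lies in the alternative with probability only $1/2$, but on an event that is symmetric about its mean. The Hermite expansion behind Gebelein's inequality \cite{G} then shows that conditioning on this event changes the law of the data only to second order.

Sections 3 and 4 contain the results on rates and on exact constants. Section 5 gives examples and Section 6 some remarks. The lower and upper bounds are proved in the two appendices.

\section{Preliminaries and assumptions}

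\subsection{Minimax goodness-of-fit testing}

Tests $\psi$ may be randomized. In either model, set
\[
\beta_n(r,\alpha)=\inf_{\psi:\,E_{f_0}\psi\le\alpha}\ \sup\{E_f(1-\psi):\ f\in\CF,\ \|f-f_0\|\ge r\},
\]
with $\sup\emptyset=0$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The {\em separation radius} at $f_0$ is
\[
r_n^*=\inf\{r>0:\ \beta_n(r,\alpha)\le\beta\}.
\]
Let $\Ha=\Phi^{-1}(1-\alpha)$, so that $u=\Ha+\Hb>0$ and $\Phi(\Ha-u)=\beta$. The letter $K$ denotes positive constants that depend only on $\alpha,\beta$ and may change from line to line. We write $\|\cdot\|_\op$ and $\|\cdot\|_\hs$ for the operator and Hilbert--Schmidt norms.

\subsection{Assumptions}

The set $\CL$ is finite or denumerable, and $L_2^\CL$ is the closed span of $\{\phi_l\}$. Let $N(C)=\#\{l:c_l<C\}$. We always assume that $\CE$ is compact:

\medskip
{\bf (A1)} $c_l>0$ for all $l$, and $N(C)<\infty$ for all $C$.
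\medskip

By a {\em general ellipsoid} we mean a set $\{f\in L_2^\CL:\sum_j(\ip{e_j}f-b_j)^2\le1\}$, with countably many arbitrary vectors $e_j$ and numbers $b_j$. The class $\CF$ is the intersection of a family of general ellipsoids, one of which is $\CE$.

We call $\CF$ {\em coaxial} if every member of the family has the form $\{\sum_l\tilde c_l^2\ip f{\phi_l}^2\le1\}$. The family may be infinite. Coaxial classes are the compact, convex, orthosymmetric and quadratically convex sets of \cite{DLM}. They include compact hyperrectangles, $\ell_p$-bodies with $p\ge2$ and Besov bodies with $p,q\ge2$.

The remaining assumptions are used only for the model (\ref{reg}). The first two are taken from \cite{ISa}.

\medskip
{\bf (A2)} $\sum_{c_l<C}\phi_l^2(t)=N(C)$ for all $C>0$ and $t\in\Delta$.

{\bf (A3)} $\CE$ is bounded in $L_q(\Delta)$ for some $q>4$.

{\bf (A4)} $\sum_lc_l^{-2}<\infty$.
\medskip

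\noindent Under {\bf (A2)}, we have $\sum_lg(c_l)\phi_l^2\equiv\sum_lg(c_l)$ for every function $g\ge0$. Hence
\begin{equation}\label{sup}
\|f\|_\infty\le N(C)^{1/2}\|f\|+\Big(\sum_{c_l\ge C}c_l^{-2}\Big)^{1/2}\|f\|_c .
\end{equation}

\section{Rate optimality}

For an ellipsoid, the rate depends on $f_0$ through one number. Define the {\em depth}
\[
\omega(\delta)=1-\min\{\|f\|_c^2:\ \|f-f_0\|\le\delta\},\qquad \omega_n=\omega(n^{-1/2}).
\]

\begin{theorem}\label{T1}
Let $\CF=\CE$. In the model (\ref{wn}), for all $n$ and all $f_0\in\CE$,
\[
1+n(r_n^*)^2\ \asymp\ 1+\inf_{C>0}\Big\{\sqrt{N(C)}+\frac{n\omega_n}{C^2}\Big\},
\]
with constants that depend only on $\alpha,\beta$.
\end{theorem}

Thus the balance equation $C^4N(C)\asymp n^2$ of \cite{ISa} becomes $C^4N(C)\asymp n^2\omega_n^2$. The proof is given in Section 4.2. Considering multiples of $f_0$, we see that
\begin{equation}\label{omin}
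\omega_n\ge\min\big(1,\ n^{-1/2}\min_lc_l\big).
\end{equation}

\begin{remark}{\rm
A least favourable alternative first moves inwards by an amount of order $n^{-1/2}$, which is as much as a one-dimensional test allows. It then spends the freed part $\omega_n$ of the constraint on oscillations. A projection test of large rank gives the inward direction the same weight as any other, and so permits a much longer move.}
\end{remark}

The last observation can be made precise. Put $y=\sqrt n(X-f_0)$, where $X$ is identified with its sequence of coefficients. A {\em projection test} rejects when $\|\Pi y\|^2$ exceeds a threshold, $\Pi$ being a non-random orthogonal projection of finite rank.

\begin{proposition}\label{P1}
Let $N(C)\asymp C^{1/s}$ with $s\ge1/8$, and fix $f_0\in\CE$, $f_0\ne0$. There is $c>0$ such that, for all $n$, every projection test of level $\alpha$ has type II error greater than $\beta$ at some $f\in\CE$ with $\|f-f_0\|^2\ge c\,n^{-8s/(8s+1)}$.
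\end{proposition}

\noindent{\bf Proof}. Let $\Pi$ have rank $j\ge1$, and let $\lambda=n\|\Pi(f-f_0)\|^2$. The law of $\|\Pi y\|^2$ is unchanged if the mean of $\Pi y$ is replaced by a vector of $j$ independent signs times $\sqrt{\lambda/j}$. Its $\chi^2$-divergence from the null law is therefore at most $\cosh^j(\lambda/j)-1\le e^{\lambda^2/2j}-1$. So the type II error exceeds $\beta$ if $\lambda\le c_0\sqrt j$, for some $c_0=c_0(\alpha,\beta)>0$.

Put $\delta^2=\min\{1,c_0\sqrt j/(n\|f_0\|^2)\}$. In the span of the $j+3$ basis functions with the smallest $c_l$, choose $g$ with $\Pi g=0$ and $\|g\|_c^2=\delta$, orthogonal to $f_0$ in both inner products. Then $f=(1-\delta)f_0+g$ belongs to $\CE$ and has $\lambda\le c_0\sqrt j$. If $\delta=1$, then $\|f-f_0\|\ge\|f_0\|$. Otherwise
\[
\|f-f_0\|^2=\delta^2\|f_0\|^2+\|g\|^2\ge c'\big(j^{1/2}n^{-1}+j^{1/4-2s}n^{-1/2}\big)\ge c'n^{-8s/(8s+1)},
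\]
as one sees by comparing $j$ with $n^{2/(8s+1)}$.\eop

\section{Sharp optimality}

\subsection{Extremal problem}

Put $h=\sqrt n(f-f_0)$. In the model (\ref{wn}) we observe $y=h+\xi$, where $\xi$ is a standard Gaussian sequence. The class $\CF$ becomes a set
\[
\CH=\{h:\ q_i(h)\le1\mbox{ for all }i\},\qquad q_i(h)=\sum_j(\ip{e_{ij}}h-b_{ij})^2,
\]
and $0\in\CH$. Let $m\in L_2^\CL$, and let $V$ be a positive semi-definite operator of finite trace. We call $(m,V)$ {\em feasible} if
\[
q_i(m)+\sum_j\ip{e_{ij}}{Ve_{ij}}\le1\qquad\mbox{for all }i,
\]
that is, if a random vector with mean $m$ and covariance $V$ satisfies each constraint on average. The extremal problem is
\begin{equation}\label{ext}
T_n=T_n(u)=\sup\Big\{\tr V:\ (m,V)\mbox{ feasible},\ \ \|m\|^2+\tfrac12\|V\|_\hs^2\le u^2\Big\}.
\end{equation}
The feasible set is convex and contains $(0,0)$, so
\begin{equation}\label{scale}
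\lambda T_n(u)\le T_n(\lambda u)\le T_n(u),\qquad 0\le\lambda\le1 .
\end{equation}

If $\CF$ is coaxial, replacing $V$ by its diagonal $\{v_l\}$ preserves feasibility and the trace, and does not increase $\|V\|_\hs$. For $\CF=\CE$, feasibility reads
\begin{equation}\label{one}
\sum_lc_l^2\big((\sqrt n\theta_l+m_l)^2+v_l\big)\le n .
\end{equation}
Attach the Lagrange multiplier $C^{-2}$ to (\ref{one}) and $a^{-1}$ to the last constraint in (\ref{ext}). The Lagrangian is maximized, coordinate by coordinate, at
\begin{equation}\label{sol}
v_l=a\Big(1-\frac{c_l^2}{C^2}\Big)_+,\qquad m_l=-\sqrt n\,\theta_l\,\frac{ac_l^2}{C^2+ac_l^2},
\end{equation}
and its maximum is the expression in braces in (\ref{main}). Slater's condition holds: take $v=0$ and $m=-\varepsilon f_0$ with small $\varepsilon>0$. By convexity, the infimum of the dual function may be taken over positive multipliers. Thus (\ref{ext}) coincides with (\ref{main}) when $\CF=\CE$.

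Both the tests and the priors are built from the following approximate solution of (\ref{ext}).

\begin{lemma}\label{Lext}
For every $\Lambda>0$ there are $a>0$ and a feasible pair $(m,V)$ with the following properties. Put $w^2=\|m\|^2+\frac12\|V\|_\hs^2$ and $\tilde m=m+(aI-V)m$. Then
\begin{equation}\label{e1}
w+\Lambda a=u,\qquad \|V\|_\op\le a,\qquad T_n-2u\Lambda\le\tr V\le T_n,
\end{equation}
and for all $h\in\CH$
\begin{equation}\label{e2}
M(h):=\ip{\tilde m}h+\tfrac12\ip h{Vh}\ \ge\ w^2+\tfrac a2\big(\|h\|^2-\tr V\big).
\end{equation}
If $\CF$ is coaxial, $V$ is diagonal. If $\CF=\CE$ and $\CL$ is infinite, $(m,V)$ has the form (\ref{sol}) for some $C<\infty$.
\end{lemma}

\noindent{\bf Proof}. Give the pairs $z=(m,V)$ the Hilbert norm $|z|^2=\|m\|^2+\frac12\|V\|_\hs^2$. The feasible set is closed by Fatou's lemma. On this set $\sum c_l^2\ip{\phi_l}{V\phi_l}\le n$, so by {\bf (A1)} the trace is bounded and continuous there. For $a\ge0$, the strongly concave functional
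\[
J_a(z)=a\tr V-|z|^2
\]
therefore has a unique feasible maximizer $z_a=(m_a,V_a)$, and $z_0=0$. Adding the first order conditions at $z_a$ and $z_b$ gives
\[
2|z_a-z_b|^2\le(a-b)(\tr V_a-\tr V_b).
\]
Hence $z_a$ is continuous in $a$, and some $a>0$ satisfies $|z_a|+\Lambda a=u$. Take $(m,V)=z_a$.

If $V$ had eigenvalues above $a$, lowering them to $a$ would preserve feasibility and increase $J_a$. Thus $\|V\|_\op\le a$. Since $w\le u$, we have $\tr V\le T_n$. Maximality gives $aT_n-u^2\le a\tr V-w^2$, and $(u^2-w^2)/a=\Lambda(u+w)\le2u\Lambda$. This proves (\ref{e1}).

Let $h\in\CH$ and $g=h-m$. For $0\le\varepsilon\le1$ the pair
\[
\big(m+\varepsilon g,\ (1-\varepsilon)V+\varepsilon(1-\varepsilon)\,g\otimes g\big)
\]
is feasible, because it arises by mixing a law of mean $m$ and covariance $V$ with the point mass at $h$. The derivative of $J_a$ along this path at $\varepsilon=0$ is not positive:
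\[
\ip g{(aI-V)g}-a\tr V-2\ip mg+\|V\|_\hs^2\le0 .
\]
Since $aI-V\ge0$, the first term is at least $\ip h{(aI-V)h}-2\ip{(aI-V)m}h$. Rearranging gives (\ref{e2}).

In the coaxial case $V$ is diagonal by uniqueness. For $\CF=\CE$, a multiplier $a/C^2\ge0$ for (\ref{one}) gives (\ref{sol}). If it vanished, we would have $v_l=a$ for all $l$, which is impossible for infinite $\CL$.\eop

\subsection{Sharp bounds in the white noise model}

Put
\[
R_n=\sum_l\min(n\theta_l^2,1).
\]
This is the effective number of coefficients of $f_0$ at noise level $n^{-1/2}$.

\begin{theorem}\label{T2}
Consider the model (\ref{wn}), with any $n$ and any $f_0\in\CF$.

(1) [Lower bounds] If $\CF$ is the intersection of $k$ general ellipsoids, then
\begin{equation}\label{lb1}
n(r_n^*)^2\ge T_n-K\sqrt k\,\log(2k).
\end{equation}
If $\CF$ is coaxial, with any number of constraints, then
\begin{equation}\label{lb2}
n(r_n^*)^2\ge T_n-K\big(1+\sqrt{R_n}\big)
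\end{equation}
and
\begin{equation}\label{lb3}
\sqrt{R_n}\le K\big(1+n(r_n^*)^2\big).
\end{equation}

(2) [Upper bounds] For any family of constraints,
\[
n(r_n^*)^2\le T_n+K .
\]
This bound is attained by the following test. Take $a,m,V$ from Lemma \ref{Lext}, with $\Lambda=\Lambda(\alpha,\beta)$ large enough. Let $P$ be the orthogonal projection on the span of $\tilde m$ and $V\tilde m$, and put $\widetilde V=V+aP$. With an independent $\eta\sim\CN(0,1)$, let
\[
U=\ip{\tilde m}y+\tfrac12\big(\ip y{\widetilde Vy}-\tr\widetilde V\big)+(u^2-w^2)^{1/2}\eta .
\]
Reject $H_0$ if $U>u\Ha+K_1a$, for a suitable $K_1=K_1(\alpha,\beta)$.
\end{theorem}

The case $k=1$ is (\ref{main2}). For $k$ ellipsoids in arbitrary position, we get $n(r_n^*)^2\sim T_n$ whenever $k\log^2(2k)=o(T_n^2)$. For coaxial classes, the following is immediate.

\begin{corollary}\label{C1}
Let $\CF$ be coaxial.

[1] For all $f_0\in\CF$ and all $n$, $1+n(r_n^*)^2\asymp1+T_n$, with constants that depend only on $\alpha,\beta$.

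[2] If $T_n\to\infty$ and $R_n=o(T_n^2)$, then $n(r_n^*)^2\sim T_n$.

[3] If $f_0=0$, then $|n(r_n^*)^2-T_n|\le K$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{T1}}. Define
\[
\Psi(x)=\sup\Big\{\sum_lv_l:\ v_l\ge0,\ \sum_lv_l^2\le2,\ \sum_lc_l^2v_l\le x\Big\}.
\]
By (\ref{one}), $T_n(1)\le\Psi(n\omega_n)\le T_n(\sqrt2)$. In view of (\ref{scale}) and (\ref{main2}), it remains to show that $\Psi(x)\asymp\inf_C\{\sqrt{N(C)}+x/C^2\}$.

Splitting the sum at $c_l=C$ gives $\Psi(x)\le\sqrt{2N(C)}+x/C^2$. Conversely, let $c_{(j)}$ be the $j$th smallest coefficient. Equal values of $v_l$ on the first $j$ coordinates give $\Psi(x)\ge\min(\sqrt j,x/c_{(j)}^2)$. Take $j=\lfloor\Psi^2(x)\rfloor+1$ and $C=c_{(j)}$. Then $x/C^2\le\Psi(x)$ and $N(C)\le\Psi^2(x)$. If $\#\CL<j$, let $C\to\infty$ instead.\eop

\subsection{Sharp asymptotics in the regression model}

\begin{theorem}\label{T3}
Consider the model (\ref{reg}) with $\CF=\CE$, an infinite $\CL$, and {\bf (A2)}. Assume one of the following:

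(a) {\bf (A4)} holds, and $f_0\in\CE$ is arbitrary and may depend on $n$;

(b) {\bf (A3)} holds, $T_n=o(\sqrt n)$, and $f_0\in\CE$ is a fixed finite combination of the $\phi_l$.

\noindent Then $T_n\to\infty$ and $n(r_n^*)^2\sim T_n$, where $T_n$ is given by (\ref{main}).
\end{theorem}

The test, described in Section 8.2, adds a linear statistic to a $U$-statistic of the kind used in \cite{ISa}. The condition $T_n=o(\sqrt n)$ plays the role of their condition $N=o(n)$. No growth regularity of $N(C)$ is required.

\section{Examples: rates and constants at various null functions}

\subsection{Regularly varying ellipsoids}

Suppose that $\CL$ is infinite and that $N(C)$ is regularly varying with index $1/s$, $0<s\le\infty$. Put
\[
\gamma=\frac1{4s+1},\qquad \kappa=\gamma^{\gamma/2}(1-\gamma)^{(1-\gamma)/2},\qquad b_s=\frac{8s^2}{(2s+1)(4s+1)},
\]
with $\kappa=b_s=1$ if $s=\infty$.

\begin{proposition}\label{P2}
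The function $\Psi$ is regularly varying with index $\gamma$. For a fixed $f_0\in\CE$, the following hold in the model (\ref{wn}), and in the model (\ref{reg}) under the assumptions of Theorem \ref{T3}.

[1] If $\|f_0\|_c<1$, then $n(r_n^*)^2\sim u^{1-\gamma}(1-\|f_0\|_c^2)^\gamma\,\Psi(n)$.

[2] If $\|f_0\|_c=1$ and $A^2=\sum c_l^4\theta_l^2<\infty$, then $n(r_n^*)^2\sim u\kappa(2A)^\gamma\,\Psi(\sqrt n)$.

[3] If $\|f_0\|_c=1$ and $\sum_{c_l\ge C}c_l^2\theta_l^2\asymp C^{-2\nu}$ for some $0<\nu<1$, then $n(r_n^*)^2\asymp\Psi(n^{1/(1+\nu)})$.
\end{proposition}

\noindent{\bf Proof}. By dominated convergence,
\[
I_0(C):=\sum_l(1-c_l^2/C^2)_+^2=\int_0^14z(1-z^2)N(zC)\,dz\sim b_sN(C).
\]
Formula (\ref{main}) with $f_0=0$ and $u=1$ gives $\Psi(x)=\inf_C\{\sqrt{2I_0(C)}+x/C^2\}$. Define $C_x$ by $C_x^2\sqrt{2I_0(C_x)}=x$. Substituting $C=zC_x$ and using the monotonicity of $I_0$, we get
\[
\Psi(x)\big/\sqrt{2I_0(C_x)}\ \to\ \inf_{z>0}\big(z^{1/2s}+z^{-2}\big).
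\]
This proves the first claim.

Optimizing in (\ref{ext}) first over $m$ with $\|m\|\le x$, we obtain
\[
T_n=\sup\big\{z\,\Psi\big(n\,\omega(x/\sqrt n)/z\big):\ x\ge0,\ z>0,\ x^2+z^2=u^2\big\}.
\]
The expression in braces increases in each of $x$ and $z$. So, up to a factor arbitrarily close to one, the limit of the supremum can be computed on finitely many pairs with $x,z>0$.

In case [1], $\omega(\delta)\to1-\|f_0\|_c^2$ as $\delta\to0$, by lower semicontinuity of $\|\cdot\|_c$.

In case [2], the identity $\|f_0+p\|_c^2=1+2\sum c_l^2\theta_lp_l+\|p\|_c^2$ gives $\omega(\delta)\le2A\delta$. Taking $p$ proportional to a finite section of $\{-c_l^2\theta_l\}$ shows that $\omega(\delta)\sim2A\delta$. The supremum of $x^\gamma z^{1-\gamma}$ on the arc is $u\kappa$.

In case [3], Lagrange duality gives, as $\delta\to0$,
\[
\omega(\delta)=\inf_{b>0}\Big\{\frac{\delta^2}b+\sum_lc_l^2\theta_l^2\frac{bc_l^2}{1+bc_l^2}\Big\}\asymp\inf_{0<b<1}\Big(\frac{\delta^2}b+b^\nu\Big)\asymp\delta^{2\nu/(1+\nu)},
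\]
and $T_n\asymp\Psi(n\omega_n)$. It remains to apply Theorems \ref{T2} and \ref{T3}.\eop

\medskip
We refer to case [2] as a {\em smooth boundary point}. Since $\beta$ is arbitrary, [1] and [2] determine the whole limiting power function. For instance, in case [2],
\[
\beta_n(r_n,\alpha)=\Phi(\Ha-u_n)+o(1),\qquad u_n=\frac{nr_n^2}{\kappa(2A)^\gamma\,\Psi(\sqrt n)} .
\]

The next three examples use the tensor product Fourier basis. The norms, the asymptotics of $N(C)$, and the verification of {\bf (A2)} and {\bf (A3)} are in \cite[Sections 5 and 6]{ISa}.

\subsection{Multidimensional Sobolev norms}

Here $N(C)\sim JC^{d/\sigma}$ with an explicit constant $J$. Thus $s=\sigma/d$, $\gamma=d/(4\sigma+d)$ and
\[
\Psi(x)\sim\kappa^{-2}(2b_sJ)^{(1-\gamma)/2}x^\gamma .
\]
At $f_0=0$ we recover the constant of \cite{ISa}. At any other interior point the squared radius is smaller by the factor $(1-\|f_0\|_c^2)^\gamma$. At a smooth boundary point,
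\[
(r_n^*)^2\sim u\,\kappa^{-1}(2b_sJ)^{(1-\gamma)/2}(2A)^\gamma\ n^{-(8\sigma+d)/(8\sigma+2d)} .
\]
Case [3] yields every exponent between these two. By Proposition \ref{P1}, projection tests lose a power of $n$ at smooth boundary points if $s\ge1/8$. For $s<1/8$ the same proof gives the lower bound $cn^{-1/2}$, so they lose a power of $n$ in that case too.

For a null function on a fixed axis, at distance $\delta_n$ from the vertex, we have $\omega_n\asymp\delta_n+n^{-1/2}$. Theorem \ref{T1} gives the rate $n^{-8s/(8s+1)}$ of \cite{WW} when $\delta_n\asymp n^{-4s/(8s+1)}$, and a faster rate closer to the vertex.

In the regression model these conclusions hold for all $f_0$ if $\sigma>d/2$, and for fixed trigonometric polynomials if $\sigma>d/4$.

\subsection{Tensor product and Sloan--Wo\'zniakowski norms}

For the tensor product Sobolev norm, $N(C)\sim JC^{1/\sigma}\log^{d-1}C$. At a smooth boundary point,
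\[
(r_n^*)^2\asymp n^{-(8\sigma+1)/(8\sigma+2)}(\log n)^{2\sigma(d-1)/(4\sigma+1)} .
\]
For the Sloan--Wo\'zniakowski norm on $[0,1]^\infty$ with unequal smoothness and weight exponents, let $\sigma^*$ be the smaller exponent. Then $N(C)$ is regularly varying with index $1/\sigma^*$, and at a smooth boundary point
\[
(r_n^*)^2=n^{-(8\sigma^*+1)/(8\sigma^*+2)+o(1)} .
\]
Assumption {\bf (A4)} holds for $\sigma>1/2$ and $\sigma^*>1/2$, respectively.

\subsection{Analytic functions on the complex strip}

Here $N(C)\sim J\log^dC$, $\gamma=0$ and $\Psi(x)\sim\sqrt{2N(\sqrt x)}$. The radius at an interior point is asymptotically the same as at the centre. At a smooth boundary point it is smaller by the factor $2^{-d/4}$. Assumption {\bf (A4)} always holds.

\subsection{Hyperrectangles}

Let $\CF=\{f:|\ip f{\phi_l}|\le l^{-s-1/2},\ l\ge1\}$, in the model (\ref{wn}). Then $R_n=O(n^{1/(2s+1)})$ for every $f_0\in\CF$.

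Let $f_0\in\lambda\CF$ with $\lambda<1$. Feasibility implies $v_l\le nl^{-2s-1}$, and it follows from $m=0$ and $v_l\le(1-\lambda^2)nl^{-2s-1}$. Hence $T_n\asymp n^{1/(4s+1)}$, and Corollary \ref{C1} gives $n(r_n^*)^2\sim T_n$.

At a vertex, feasibility implies $v_l\le2\sqrt n|\theta_lm_l|$. We use this when $n\theta_l^2<1$, and $\sum v_l^2\le2u^2$ otherwise. The Cauchy--Schwarz inequality gives $T_n\le4u\sqrt{R_n}$. Together with (\ref{lb3}), this yields $(r_n^*)^2\asymp n^{-(4s+1)/(4s+2)}$.

\section{Some general remarks}

\subsection{The order of the remainder}

Let $\CE$ be a ball of sufficiently large radius in dimension $N$, and let $f_0=0$. Then $T_n=u\sqrt{2N}$, and the $\chi^2$-test is minimax by invariance. For $\alpha=\beta$, the Cornish--Fisher expansion gives $n(r_n^*)^2=T_n+u^2+o(1)$ as $N\to\infty$. So the right side of (\ref{main2}) cannot be replaced by a quantity that vanishes as $T_n\to\infty$.

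\subsection{Fixed designs}

Let the design points be arbitrary and fixed, let $\CF$ be the unit ball of any reproducing kernel Hilbert space, and measure distance in the empirical norm. The vectors $(f(t_i))_{i\le n}$ form an ellipsoid, whose $c_l^{-2}$ are the non-zero eigenvalues of the kernel matrix divided by $n$. Hence (\ref{main2}) holds exactly as stated, for every kernel, design and null function.

\subsection{What is not covered}

The tests depend on $\CF$. For a coaxial class with $R_n\asymp T_n^2$ and infinitely many constraints, we obtain the rate but not the constant. We have no matching lower bound for $\ell_p$-bodies with $p<2$. In the model (\ref{reg}) we prove first order asymptotics only.

\section{Appendix 1: proof of lower bounds}

\subsection{Three Gaussian lemmas}

The first lemma is a special case of the Stein bound of \cite{NP}. It is also used in Appendix 2.

\begin{lemma}\label{LBE}
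Let $Q$ be a symmetric trace class operator, and let
\[
F=\ip\ell\xi+\tfrac12\big(\ip\xi{Q\xi}-\tr Q\big),\qquad s^2=\Var F=\|\ell\|^2+\tfrac12\|Q\|_\hs^2>0 .
\]
Then $\sup_x|P(F\le sx)-\Phi(x)|\le\frac32\|Q\|_\op/s$.
\end{lemma}

\noindent{\bf Proof}. By approximation, it suffices to work in finite dimension. Gaussian integration by parts gives $E\,Fg(F)=E\,g'(F)F_1$, where $F_1=\ip{\ell+Q\xi}{\ell+Q\xi/2}$. We have $EF_1=s^2$ and
\[
\Var F_1=\tfrac94\|Q\ell\|^2+\tfrac12\tr Q^4\le\tfrac94\|Q\|_\op^2s^2 .
\]
The solution of Stein's equation for a half-line has derivative bounded by one. So the supremum is at most $E|F_1/s^2-1|$.\eop

\begin{lemma}\label{LNP}
Let $P_0=\CN(0,I)$ and $P_1=\CN(\mu,I+S)$, where $S\ge0$ has finite trace. Suppose that $\|S\|_\op\le\rho\le1$ and $\|\mu\|^2+\frac12\|S\|_\hs^2\le\bar w^2$, where $u/2\le\bar w\le u$. Put $\vartheta=\exp(\bar w\Ha-\bar w^2/2)$. Then every test satisfies
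\[
E_1(1-\psi)+\vartheta\,(E_0\psi-\alpha)\ge\Phi(\Ha-\bar w)-K\rho .
\]
\end{lemma}

\noindent{\bf Proof}. By adding one observed coordinate with a suitable mean, we may assume that $\|\mu\|^2+\frac12\|S\|_\hs^2=\bar w^2$. Let $s_j$ be the eigenvalues of $S$, and let $L=\log(dP_1/dP_0)$.

Under $P_0$, the variable $L-E_0L$ has the form in Lemma \ref{LBE}, with $\ell=(I+S)^{-1}\mu$ and $Q=S(I+S)^{-1}$. Its centring is
\[
E_0L=-\tfrac12\ip\mu{(I+S)^{-1}\mu}+\tfrac12\sum_j\Big(\frac{s_j}{1+s_j}-\log(1+s_j)\Big).
\]
Under $P_1$ the same holds with $\ell=(I+S)^{1/2}\mu$, $Q=S$ and
\[
E_1L=\tfrac12\|\mu\|^2+\tfrac12\sum_j\big(s_j-\log(1+s_j)\big).
\]
The two means are within $K\rho$ of $-\bar w^2/2$ and $\bar w^2/2$. Both variances are at least $\bar w^2/4$ and within $K\rho$ of $\bar w^2$. By Lemma \ref{LBE}, the two distribution functions of $L$ are uniformly within $K\rho$ of those of $\CN(\mp\bar w^2/2,\bar w^2)$. The Neyman--Pearson lemma now gives
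\begin{align*}
E_1(1-\psi)+\vartheta E_0\psi&\ge P_1(L\le\log\vartheta)+\vartheta P_0(L>\log\vartheta)\\
&\ge\Phi(\Ha-\bar w)+\vartheta\alpha-K\rho .\eop
\end{align*}

\begin{lemma}\label{LG}
Let $Z$ and $\xi$ be independent standard Gaussian sequences. Let $y=\mu+BZ+\xi$, where $B$ is Hilbert--Schmidt and $\|BB^*\|_\op\le\rho$. Let $\CA$ be an event determined by $Z$, invariant under $Z\mapsto-Z$, with $P(\CA)\ge1/2$. Then every test satisfies
\[
|E(\psi(y)\mid\CA)-E\psi(y)|\le\rho/2 .
\]
\end{lemma}

\noindent{\bf Proof}. In the singular bases of $B$, we have $y_j-\mu_j=b_jZ_j+\xi_j$, where we put $b_j=0$ for unpaired coordinates. The standardized variables $Y_j=(y_j-\mu_j)/(1+b_j^2)^{1/2}$ form independent pairs $(Y_j,Z_j)$, with correlations $0\le\rho_j\le\sqrt\rho$.

Expand $\psi$ in the normalized Hermite polynomials of $Y$, and the indicator of $\CA$ in those of $Z$. Denote the coefficients by $\psi_\nu$ and $\chi_\nu$, where $\nu$ is a multi-index. The covariance of these two variables equals
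\[
\sum_{|\nu|\ge1}\psi_\nu\chi_\nu\prod_j\rho_j^{\nu_j}.
\]
By symmetry, $\chi_\nu=0$ when $|\nu|=1$. For $|\nu|\ge2$ the product is at most $\rho$. Both variances are at most $1/4$, so the covariance is at most $\rho/4$ in absolute value. It remains to divide by $P(\CA)$.\eop

\subsection{Lower bounds for Theorem \ref{T2}}

\subsubsection{Priors for $k$ ellipsoids}

\begin{lemma}\label{LP}
Suppose that there are $k$ constraints, and that $(m,V)$ is feasible with $\|V\|_\hs^2\le2u^2$. There are a Gaussian vector $g=BZ$ with $BB^*\le V$ and an event $\CA$ as in Lemma \ref{LG} such that, almost surely on $\CA$,
\[
m+g\in\CH,\qquad \|m+g\|^2\ge\tr V-K\sqrt k\,\log(2k).
\]
\end{lemma}

\noindent{\bf Proof}. Put $d_{ij}=V^{1/2}e_{ij}$ and
\[
D_i=\sum_jd_{ij}\otimes d_{ij},\qquad \ell_i=\sum_j(\ip{e_{ij}}m-b_{ij})\,d_{ij},\qquad \ell_0=V^{1/2}m .
\]
Feasibility says that $q_i(m)+\tr D_i\le1$, so the series converge. We take $g=V^{1/2}\zeta$, where $\zeta=\Gamma^{1/2}Z$ and $0\le\Gamma\le I$ is chosen below. Then, almost surely,
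\begin{equation}\label{exp}
q_i(m+g)=q_i(m)+2\ip{\ell_i}\zeta+\ip\zeta{D_i\zeta},\qquad \ip mg=\ip{\ell_0}\zeta .
\end{equation}

Let $\hat D_i=D_i/\|D_i\|_\hs$, omitting those $i$ for which $D_i=0$. Let $D=(\sum_i\hat D_i^2)^{1/2}$. Then $\|D\|_\hs\le\sqrt k$, and $D\ge\hat D_i$ because the square root is operator monotone. Put
\[
\tau=4\log(4k),\qquad\Gamma_0=(I+\tau D)^{-1},\qquad\Gamma=\Gamma_0^{1/2}(I-\Pi)\Gamma_0^{1/2},
\]
where $\Pi$ is the orthogonal projection on the span of $\Gamma_0^{1/2}\ell_i$, $0\le i\le k$. Since $\Gamma\ell_i=0$, all linear terms in (\ref{exp}) vanish almost surely.

Fix $i$, and let $\lambda_j$ be the eigenvalues of $\hat D_i$, so that $\sum\lambda_j^2=1$. We have $\Gamma\le\Gamma_0\le(I+\tau\hat D_i)^{-1}$. Hence the ordered eigenvalues of $\hat D_i^{1/2}\Gamma\hat D_i^{1/2}$ are at most $\lambda_j/(1+\tau\lambda_j)$, and
\[
E\exp\big(\tfrac\tau2\ip\zeta{\hat D_i\zeta}\big)\le\prod_j(1+\tau\lambda_j)^{1/2}.
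\]
The function $(x-\log(1+x))/x^2$ decreases and $\lambda_j\le1$. So Markov's inequality gives
\begin{align*}
P\big(\ip\zeta{D_i\zeta}>\tr D_i\big)&\le\exp\Big(-\tfrac12\sum_j\big(\tau\lambda_j-\log(1+\tau\lambda_j)\big)\Big)\\
&\le e^{-(\tau-\log(1+\tau))/2}\le e^{-\tau/4}=\frac1{4k}.
\end{align*}

Next, $I-\Gamma=\tau D\Gamma_0+\Gamma_0^{1/2}\Pi\Gamma_0^{1/2}$ has Hilbert--Schmidt norm at most $\tau\sqrt k+\sqrt{k+1}$. Therefore
\[
E\|g\|^2=\tr(V\Gamma)\ge\tr V-\sqrt2\,u\big(\tau\sqrt k+\sqrt{k+1}\big),\qquad\Var\|g\|^2\le2\|V\|_\hs^2\le4u^2 .
\]
Let $\CA$ be the event that $\ip\zeta{D_i\zeta}\le\tr D_i$ for all $i$ and $\|g\|^2\ge E\|g\|^2-4u$. It is symmetric, and $P(\CA)\ge1-1/4-1/4$. On $\CA$, relation (\ref{exp}) gives $m+g\in\CH$ and $\|m+g\|^2\ge\|g\|^2$.\eop

\medskip
\noindent{\bf Proof of (\ref{lb1})}. Take $a,m,V$ from Lemma \ref{Lext} with $\Lambda\ge2u$, so that $a\le1/2$. Put $\bar w=u-\Lambda a/2$. Then $\max(w,u/2)\le\bar w\le u$, and
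\begin{equation}\label{gain}
\Phi(\Ha-\bar w)\ge\beta+\Lambda a/K .
\end{equation}
Use as prior the law of $m+g$ given $\CA$. Without conditioning, $y$ has the law $\CN(m,I+BB^*)$, with $BB^*\le V$. Apply Lemmas \ref{LNP} and \ref{LG} with $\rho=a$. They show that every test of level $\alpha$ has average type II error at least $\Phi(\Ha-\bar w)-Ka$.

By (\ref{gain}), this exceeds $\beta$ if $\Lambda$ is a large enough constant depending on $\alpha,\beta$. By (\ref{e1}) and Lemma \ref{LP}, the prior is carried by those $h\in\CH$ for which $\|h\|^2\ge T_n-2u\Lambda-K\sqrt k\log(2k)$.\eop

\subsubsection{Priors for coaxial classes}

{\bf Proof of (\ref{lb2})}. Take $a,m,V$ and $\bar w$ as above, with $\Lambda\ge2u$ still to be chosen. Put
\[
L=1+\sqrt{R_n},\qquad z_l=\sqrt n\theta_l+m_l,\qquad\CS=\{l:|z_l|\le1\}.
\]
Since $\sum\min(z_l^2,1)\le2R_n+2u^2$, we have
\[
\sum_{l\in\CS}z_l^2\le KL^2,\qquad\sum_{l\notin\CS}v_l\le\sqrt2\,u\,\big(\#(\CL\setminus\CS)\big)^{1/2}\le KL .
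\]
Let $h=m+g$, with independent coordinates $g_l$. For $l\notin\CS$, set $g_l=0$. For $l\in\CS$, let $z_l+g_l$ take the values $\pm(z_l^2+v_l)^{1/2}$, with probabilities such that $Eg_l=0$. Feasibility gives $h\in\CH$ for every outcome.

For $l\in\CS$ we have $|g_l|\le3$ and $g_l^2=v_l-2z_lg_l$. Hence
\[
Eg_l^2=v_l,\qquad Eg_l^3=-2z_lv_l,\qquad|Eg_l^j|\le3^{j-4}(v_l^2+4z_l^2v_l),\quad j\ge4 .
\]
Moreover,
\[
\|h\|^2=\|m\|^2+\sum_{l\in\CS}v_l+2\sum_{l\in\CS}(m_l-z_l)g_l ,
\]
and the last sum has variance at most $KaL^2$. So $\|h\|^2\ge\tr V-KL$ outside an event of probability at most $Ka$.

We now compare this prior with a Gaussian one. For $l\in\CS$, let $p_l$ be the density of $g_l+\xi_l$, let $p_l'$ be that of $\CN(0,1+v_l)$, and let $\varphi=\Phi'$. Then $p_l'\ge\varphi/\sqrt2$. The Hermite expansion of a Gaussian mixture gives
\[
\int\frac{(p_l-p_l')^2}{p_l'}\le\sqrt2\sum_{j\ge3}\frac{\big(Eg_l^j-v_l^{j/2}E\xi_1^j\big)^2}{j!}\le Kv_l^2(z_l^2+v_l^2),
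\]
where we used $(E\xi_1^j)^2\le j!$ and $v_l\le1/2$. The sum over $l\in\CS$ is at most $Ka^2L^2$, and it bounds the Kullback--Leibler divergence of the product laws. By Pinsker's inequality, the law of $y$ is within $KaL$ in total variation of $\CN(m,I+S)$, where $S$ is the restriction of $V$ to the coordinates in $\CS$.

Condition the prior on $\|h\|^2\ge\tr V-KL$. By Lemma \ref{LNP}, every test of level $\alpha$ has average type II error at least $\Phi(\Ha-\bar w)-KaL$. By (\ref{gain}), this exceeds $\beta$ if $\Lambda$ is a large enough constant multiple of $L$. Now (\ref{e1}) gives (\ref{lb2}).\eop

\medskip
\noindent{\bf Proof of (\ref{lb3})}. We may assume that $R_n\ge1$. Let $b_l=\operatorname{sign}(\theta_l)\min(\sqrt n|\theta_l|,1)$ and $0<\varepsilon<1$. Independently in $l$, let $h_l=-b_l$ with probability $p=\varepsilon/\sqrt{R_n}$, and $h_l=0$ otherwise. Then $h\in\CH$, since no coefficient of $f_0$ grows in absolute value. Under the null hypothesis, the second moment of the Bayesian likelihood ratio is
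\[
\prod_l\big(1+p^2(e^{b_l^2}-1)\big)\le e^{2\varepsilon^2}.
\]
Choose $\varepsilon$ so that the mixture is within $(1-\alpha-\beta)/3$ of the null law in total variation. The mean of $\|h\|^2$ is $\varepsilon\sqrt{R_n}$, and its variance is no larger. For $R_n\ge K$, the event $\|h\|^2<\varepsilon\sqrt{R_n}/2$ therefore has probability at most $(1-\alpha-\beta)/3$. Hence $n(r_n^*)^2\ge\varepsilon\sqrt{R_n}/2$ for such $R_n$.\eop

\subsection{Lower bounds for Theorem \ref{T3}}

\subsubsection{The design matrix}

Since $T_n\asymp\Psi(n\omega_n)$ and $\CL$ is infinite, (\ref{omin}) gives $T_n\to\infty$. Under {\bf (A4)} we have $N(C)=O(C^2)$, so $T_n=O(n^{1/3})$. Thus $T_n=o(\sqrt n)$ in both cases of the theorem.

Apply Lemma \ref{Lext} with $\Lambda=\sqrt{T_n}$. Then $a\to0$ and $\tr V\sim T_n$. By (\ref{sol}), the kernel
\[
G(t,t')=\sum_lv_l\phi_l(t)\phi_l(t')
\]
is a finite sum, and $v_l$ is a function of $c_l$. So {\bf (A2)} gives
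\begin{equation}\label{G}
G(t,t)=\tr V,\qquad|G(t,t')|\le T_n,\qquad\int G^2(t,t')\,dt'=\|V\|_\hs^2\le2u^2 .
\end{equation}
Let $\mathbf G$ be the $n\times n$ matrix with entries $G(t_i,t_j)/n$ for $i\ne j$ and with zero diagonal.

\begin{lemma}\label{LD}
In probability, $\|\mathbf G\|_\op\to0$ and $\|\mathbf G\|_\hs^2-\|V\|_\hs^2\to0$. Both $n^{-1}\sum_im^2(t_i)$ and $n^{-1}\sum_i\tilde m^2(t_i)$ equal $\|m\|^2+o_P(1)$.
\end{lemma}

\noindent{\bf Proof}. The mean of $\|\mathbf G\|_\hs^2$ is $(1-1/n)\|V\|_\hs^2$. By (\ref{G}), the variables $G^2(t_i,t_j)$, $i<j$, are uncorrelated. So its variance is at most $2n^{-2}\iint G^4=O(T_n^2/n^2)$.

In $E\tr\mathbf G^4$, group the closed walks according to whether they have four, three or two distinct indices. This gives
\[
E\|\mathbf G\|_\op^4\le E\tr\mathbf G^4\le\sum_lv_l^4+\frac2n\|V\|_\hs^4+\frac1{n^2}\iint G^4\to0 .
\]

Finally, $|m_l|\le|\tilde m_l|\le(1+a)|m_l|$ and $|m_l|\le\sqrt n|\theta_l|$. In case (a), the functions $m/\sqrt n$ and $\tilde m/\sqrt n$ are thus bounded in $\|\cdot\|_c$ and tend to zero in $L_2$. By (\ref{sup}), they tend to zero uniformly. In case (b), $m$ and $\tilde m$ are bounded in $L_2$ and lie in a fixed finite-dimensional space of bounded functions, so they are uniformly bounded. In both cases the two averages have variance $o(1)$ and mean $\|m\|^2+o(1)$.\eop

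\subsubsection{The Bayesian bound}

Fix $0<\varepsilon<1$. Carry out the construction above with $(1-\varepsilon)u$ in place of $u$, and take the prior of Lemma \ref{LP} with $k=1$. By (\ref{scale}), it is carried by functions $f\in\CE$ with
\[
n\|f-f_0\|^2\ge(1-\varepsilon-o(1))\,T_n(u).
\]
Given the design, and before conditioning on $\CA$, the vector $(x_i-f_0(t_i))_{i\le n}$ has the law $\CN(\mu,I+S)$, where
\[
\mu_i=m(t_i)/\sqrt n,\qquad0\le S\le\mathbf G+n^{-1}(\tr V)I .
\]
The last matrix has squared Hilbert--Schmidt norm $\|\mathbf G\|_\hs^2+(\tr V)^2/n$. Put $\bar w=(1-\varepsilon/2)u$. By Lemma \ref{LD} and $T_n=o(\sqrt n)$, there is a sequence $\rho_n\to0$ such that, with probability tending to one,
\[
\|S\|_\op\le\rho_n,\qquad\|\mu\|^2+\tfrac12\|S\|_\hs^2\le\bar w^2 .
\]
On this event we apply Lemmas \ref{LNP} and \ref{LG} conditionally on the design. The inequality of Lemma \ref{LNP} is linear in the two errors, and its left side is bounded, so it can be averaged over the design. Hence every test of level $\alpha$ has average type II error at least $\Phi(\Ha-\bar w)-o(1)$, which exceeds $\beta$ for large $n$. Since $\varepsilon$ is arbitrary, $\liminf n(r_n^*)^2/T_n\ge1$.\eop

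\section{Appendix 2: proof of upper bounds}

\subsection{Upper bounds for Theorem \ref{T2}}

We choose first $K_1$, then $\Lambda\ge u$, and then a number $B\ge1$, all depending only on $\alpha,\beta$. The constants $K$ below do not depend on these choices. Note that $a\le u/\Lambda\le1$, and that
\[
0\le\widetilde V\le2aI,\qquad\|m\|\le\|\tilde m\|\le(1+a)\|m\|,\qquad0\le\|\widetilde V\|_\hs^2-\|V\|_\hs^2\le6a^2 .
\]
Under $h$, the statistic $U$ has mean $M(h)+\frac a2\|Ph\|^2$ and variance
\[
s_h^2=\|\tilde m+\widetilde Vh\|^2+\tfrac12\|\widetilde V\|_\hs^2+u^2-w^2>0 .
\]
By Lemma \ref{LBE}, its standardized distribution function is within $3a/s_h$ of $\Phi$.

\subsubsection{Type I error}

We have $u^2\le s_0^2\le u^2+Ka$. So the type I error is at most
\[
1-\Phi(\Ha+K_1a/u)+Ka .
\]
This is at most $\alpha$ if $K_1$ is large enough and $\Lambda$ is so large that $K_1a\le1$.

\subsubsection{Minimax type II error}

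Let $h\in\CH$ and $\|h\|^2\ge T_n+B$, where $B\ge8u\Lambda$. Put $\tau=\|Ph\|$ and $D=E_hU-u^2$. By (\ref{e2}) and the inequality $u^2-w^2\le2u\Lambda a$,
\begin{equation}\label{D}
D\ge a\,(B/4+\tau^2/2).
\end{equation}
Both $\tilde m$ and $\widetilde V\tilde m=V\tilde m+a\tilde m$ lie in the range of $P$. Therefore $|\ip{\widetilde V\tilde m}h|\le Ka\tau$, and
\[
\|\widetilde Vh\|^2\le2a\ip h{\widetilde Vh}=4a\big(u^2+D-\ip{\tilde m}h\big)\le Ka(1+\tau+D).
\]
Together with (\ref{D}), these bounds give
\[
|s_h-u|\le|s_h^2-u^2|/u\le Ka(1+\tau+D)\le K(B^{-1/2}+\Lambda^{-1})D .
\]
Take $\Lambda$ and $B$ so large that $|\Hb|\,|s_h-u|\le D/4$ and $K_1a\le D/2$. With $z=D/(4s_h)>0$, we obtain
\[
u\Ha+K_1a-E_hU=-u\Hb+K_1a-D\le-s_h(\Hb+z).
\]
Let $z_0=|\Hb|+\beta^{-1/2}$. If $z\ge z_0$, the type II error is at most $\beta$ by Chebyshev's inequality. If $z<z_0$, it is at most
\[
\Phi(-\Hb-z)+3a/s_h\le\beta-z/K+48z/B,
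\]
where we used $a\le4D/B$. This is at most $\beta$ for large $B$. Hence $n(r_n^*)^2\le T_n+B$, and Theorem \ref{T2} is proved.\eop

\subsection{Upper bounds for Theorem \ref{T3}}

Take $a,m,V$ and $G$ as in Section 7.3.1, and fix $\varepsilon>0$. With $\tilde x_i=x_i-f_0(t_i)$, put
\begin{gather*}
U_1=\frac1{\sqrt n}\sum_i\tilde x_i\,\tilde m(t_i),\qquad U_2=\frac1n\sum_{i<j}\tilde x_i\tilde x_j\,G(t_i,t_j),\\
U=U_1+U_2+(u^2-w^2)^{1/2}\eta .
\end{gather*}
Let $\delta_n=a+T_n^2/n$, which tends to zero. We reject $H_0$ if
\[
U>u\Ha+\varepsilon u^2/2\qquad\mbox{or}\qquad U_2>\delta_n^{-1/2}.
\]

\subsubsection{Type I error}

Denote by $U^0,U_1^0,U_2^0$ the same statistics with $\xi_i$ in place of $\tilde x_i$. Given the design, $U^0$ has the form in Lemma \ref{LBE} with $Q=\mathbf G$. By Lemma \ref{LD}, its conditional variance is $u^2+o_P(1)$, and so $U^0\to\CN(0,u^2)$ in distribution. Also $E(U_2^0)^2\le u^2$. The type I error thus tends to $1-\Phi(\Ha+\varepsilon u/2)<\alpha$.

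\subsubsection{Minimax type II error}

Let $f\in\CE$, $p=f-f_0$ and $h=\sqrt n\,p$, and suppose that $\|h\|^2\ge(1+\varepsilon)T_n$. Write $M=M(h)$ and $Y=\ip h{Vh}/2$. All estimates below are uniform over such $f$.

Inequality (\ref{e2}) at $h=0$ gives $aT_n\ge2w^2$, and (\ref{e1}) gives $aT_n=(u-w)\sqrt{T_n}$. Along a subsequence on which $w$ converges, either $w\to u$ or $aT_n\to\infty$. Hence $\liminf aT_n\ge2u^2$, and (\ref{e2}) yields
\begin{equation}\label{M}
M\ge(1+\varepsilon)u^2-o(1),\qquad\|p\|^2=O\big(M/(na)\big)=O(MT_n/n).
\end{equation}

The difference $U_1-U_1^0$ has mean $\ip{\tilde m}h$ and variance at most $\int p^2\tilde m^2$. Next,
\[
U_2-U_2^0=\frac1n\sum_{i\ne j}\xi_i\,p(t_j)G(t_i,t_j)+\frac1n\sum_{i<j}p(t_i)p(t_j)G(t_i,t_j)
\]
has mean $(1-1/n)Y$, and its two sums are uncorrelated. By (\ref{G}), the variance of the first sum is at most
\[
\iint p^2(t')G^2(t,t')\,dt\,dt'+\|Vh\|^2\le2u^2\|p\|^2+2aY .
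\]
By Hoeffding's formula for $U$-statistics, the variance of the second is at most
\[
\tfrac12\iint p^2(t)p^2(t')G^2(t,t')\,dt\,dt'+\int p^2(Vh)^2\le u^2\|p\|_4^4+2T_n\|p\|^2Y .
\]
Here we used $(Vh)^2(t)\le G(t,t)\ip h{Vh}$.

Consider $e(p)=\|p\|^2+\|p\|_4^4+\int p^2\tilde m^2$. This quantity is bounded, and it tends to zero with $\|p\|$, uniformly in $n$. In case (a) this follows from (\ref{sup}). In case (b) it follows from {\bf (A3)}, H\"older's inequality and the uniform bound on $\tilde m$. Treating $M\le\sqrt{n/T_n}$ and $M>\sqrt{n/T_n}$ separately, we see from (\ref{M}) that $e(p)=o(M^2)$. Consequently,
\[
\Var(U_1-U_1^0)+\Var(U_2-U_2^0)=o(M^2)+O(\delta_nMY).
\]

If $Y>M+2\delta_n^{-1/2}$, the right side is $o(Y^2)$. Then $U_2=Y(1+o_P(1))$, and we reject with probability tending to one.

Otherwise the right side is $o(M^2)$, and $Y/n=o(M)$. Then $U=U^0+M(1+o_P(1))$. By (\ref{M}), the type II error is at most
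\[
\Phi\big(\Ha+\varepsilon u/2-(1+\varepsilon)u\big)+o(1)=\Phi(-\Hb-\varepsilon u/2)+o(1),
\]
which is less than $\beta$ for large $n$. Since $\varepsilon$ is arbitrary, $\limsup n(r_n^*)^2/T_n\le1$, and Theorem \ref{T3} is proved.\eop

\end{document}
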